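\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dep}{dep}

\title{A Simple Truthful Contextual Bandit Mechanism\\ for Sponsored Search Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a single-slot sponsored search auction in which click probabilities are unknown linear functions of a $d$-dimensional context and $n$ advertisers hold private values per click. The main theorem of Abhishek, Jain and Gujar (2020) asserts that an ex-post truthful, ex-post individually rational mechanism can have regret of order $n^2\sqrt{dT\ln T}$, where a confidence logarithm is left implicit. We give a short, self-contained proof that such a mechanism exists, with the confidence logarithm replaced by its square root.

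Our allocation rule, \emph{LipCB-S}, makes every estimated log click probability a $\frac12$-Lipschitz function of the log bids, and monotonicity follows at once. The regret analysis needs no confidence intervals, elimination or matrix inequalities. A new rule is necessary: we show that the original rule, \emph{SupLinUCB-S}, is not ex-post monotone and can have linear regret.
\end{abstract}

\section{Introduction}
Search engines sell advertising space through \emph{sponsored search auctions} (SSA). For each arriving user, the platform (the \emph{center}) picks an advertiser (an \emph{agent}), who pays only if the ad is clicked. A good choice depends on two things that the center does not know. One is the agent's value for a click, which has to be elicited. The other is the \emph{click-through rate} (CTR), which has to be learned by showing the ad.

Without contexts, this is a multi-armed bandit (MAB) problem with strategic arms. Deterministic ex-post truthful mechanisms have regret $\Omega(T^{2/3})$ over $T$ rounds \cite{BSS,DK}. Babaioff, Kleinberg and Slivkins \cite{BKS} used randomized payments to reduce truthfulness to \emph{ex-post monotonicity} of the allocation, and gave a monotone rule with regret $\tilde O(\sqrt T)$. Hu and Simchi-Levi \cite{HS} recently reached this rate for adversarial clicks, against the best fixed ad.

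When CTRs depend on the user, we have a \emph{contextual MAB} (ConMAB) problem. Gatti, Lazaric and Trov\`o \cite{GLT} obtained regret of order $T^{2/3}$ by separating exploration from exploitation. The work closest to ours is that of Abhishek, Jain and Gujar \cite[Theorems 9--11]{AJG}. They adapt \emph{SupLinUCB} \cite{Auer,Chu} and state that the resulting mechanism is ex-post truthful and individually rational. Their regret analysis concludes that, with probability $1-\kappa$,
\begin{equation}\label{eq:old}
\mathbb R_T\le 2\sqrt T+40n^2(1+\Lambda)\sqrt{dT\ln T},\qquad \Lambda=\ln(2nT/\kappa),
\end{equation}
which they report as $O(n^2\sqrt{dT\ln T})$. That argument (i) imports five lemmas from \cite{Auer,Chu}, (ii) counts rounds as though the context did not change, and (iii) treats monotonicity by analogy with another rule, although the bids affect which data are collected. Chen, Feng and Zhao \cite[footnote 1]{CFZ} note a gap of the last kind in a later mechanism for reverse auctions.

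\subsection*{Contributions}
\begin{itemize}
\item We design an allocation rule, \emph{LipCB-S}, that is ex-post monotone (Theorem \ref{thm:mono}). For arbitrary contexts, its regret is $O(n^2\sqrt{\Lambda}\sqrt{dT\ln T})$ with probability $1-\kappa$ (Theorem \ref{thm:regret}). This improves on \eqref{eq:old} by a factor of order $\sqrt\Lambda$.
\item We obtain an ex-post truthful and ex-post individually rational mechanism, \emph{M-LipCB-S}, with the same regret (Theorem \ref{thm:main}). The analysis rests on four short lemmas, whose only tools are the pigeonhole principle and Markov's inequality.
\item We show that (ii) and (iii) cannot be repaired for \emph{SupLinUCB-S} itself (Proposition \ref{prop:counter}). The theorem of \cite{AJG} must therefore be read as asserting the existence of a mechanism, and this is the form we prove.
\end{itemize}
We do not remove $\Lambda$ altogether. Taken literally, the abbreviated rate $O(n^2\sqrt{dT\ln T})$ is smaller than ours by a factor $\sqrt{\ln T}$ for fixed $\kappa$. It is proved neither here nor in \cite{AJG}.

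\section{Preliminaries}
\subsection{Model and Notation}
We use the model of \cite{AJG}, with $n\ge2$ agents and a known horizon $T\ge2$. Agent $i$ has a value $v_i\in[0,1]$ per click and submits one bid $b_i\in[0,1]$. In round $t$:
\begin{enumerate}
\item A context $x_t\in[0,1]^d$ arrives. For the regret bound, it may depend on the past in any way.
\item The center shows the ad of one agent $I_t$.
\item The center sees the click $r_{I_t,t}\in\{0,1\}$ of this ad only, and charges $I_t$ if it is $1$.
\end{enumerate}
Given everything that precedes it, a click on ad $i$ has probability $\mu_{i,t}=\theta_i^\top x_t\in[0,1]$, where $\theta_i\in[-1,1]^d$ is unknown. This covers the normalization $\|\theta_i\|_2\le1$ of \cite{Chu}, on which \cite{AJG} relies. The regret is
\[
\mathbb R_T=\sum_{t=1}^T\Big(\max_i b_i\mu_{i,t}-b_{I_t}\mu_{I_t,t}\Big).
\]

\subsection{Game Theoretic Properties}
A \emph{realization} is a context sequence together with a full click table $(r_{i,t})$. It need not be consistent with any linear model.

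\begin{definition}
An allocation rule is \textbf{ex-post monotone} if, for every realization, every value of its random seed and every $t$, raising only $b_i$ never lowers the number of clicks that $i$ receives in the first $t$ rounds.
\end{definition}

\begin{definition}
A mechanism is \textbf{ex-post incentive compatible} (EPIC) if, for every realization and all bids of the others, the bid $v_i$ maximizes the total utility of $i$, in expectation over the mechanism's randomness. It is \textbf{ex-post individually rational} (EPIR) if a truthful agent never has negative utility in any round.
\end{definition}

As in \cite{AJG}, payments come from self-resampling. We include the short verification.

\begin{theorem}[{\cite[Theorem 4.5]{BKS}}]\label{thm:bks}
Let $\mathcal A$ be ex-post monotone and $\delta\in(0,1)$. Independently for each $i$, with probability $\delta$ replace $b_i$ by $b_iU_i^{1/(1-\delta)}$, where $U_i$ is uniform on $[0,1]$. Run $\mathcal A$ on the resulting bids. For each click, charge $i$ the amount $b_i(1-1/\delta)$ if its bid was replaced, and $b_i$ otherwise. This mechanism is EPIC and EPIR.
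\end{theorem}
\begin{proof}
No price exceeds the bid, which gives EPIR. Fix a realization and the other bids. Let $a(y)$ be the expected number of clicks of $i$ when $\mathcal A$ is given $y$ as its bid, and let $\bar a(z)=\mathbb E\,a(zU_i^{1/(1-\delta)})$. A bid $z$ earns $A(z)=(1-\delta)a(z)+\delta\bar a(z)$ expected clicks and pays $zA(z)-z\bar a(z)$ in expectation. Moreover,
\[
z\bar a(z)=(1-\delta)z^\delta\int_0^z a(y)y^{-\delta}\,dy=\int_0^zA(y)\,dy,
\]
where the second equality follows by differentiating. The expected utility is thus $(v_i-z)A(z)+\int_0^zA$. Since $A$ is nondecreasing, it is largest at $z=v_i$.
\end{proof}

\section{\emph{M-LipCB-S}: A Truthful ConMAB Mechanism}
Bids affect which ads are shown, and hence the CTR estimates. This does no harm to monotonicity provided that multiplying a bid by $c>1$ changes every estimate by a factor of at most $\sqrt c$. To enforce this, we cover the space of log bids with cubes of many sizes. Each cube learns only from clicks that are seen at \emph{all} of its points, so its forecasts do not depend on the bids. The influence of a cube then fades to zero at its boundary.

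Several ingredients are borrowed. Learning only from a designated agent comes from \cite{BKS,AJG}, and keeping one sample for each scale comes from \cite{Auer,Chu}. Our exploration and its analysis follow inverse gap weighting \cite{AL,FR}, in particular its log-loss form \cite{FK}. Shifted grids are a standard device \cite{Chan}. Formula \eqref{eq:f} is in the spirit of McShane's extension \cite{McShane} and of inverse sensitivity in differential privacy \cite{AD}.

\subsection{\emph{LipCB-S}}
Given $\kappa\in(0,1)$, set
\[
S=\lceil\log_2T\rceil,\quad \xi=\frac{\kappa}{3n^2S},\quad D=d\ln(dT+1)+2+2\ln\frac1\xi,\quad \eta=20n^2\sqrt{\frac{SD}{T}}.
\]
Note that $\eta\ge2^{-S}$. The rule first raises any bid below $1/T$ to $1/T$. This preserves monotonicity and adds at most $1$ to the regret. We may therefore assume positive bids, and we write $\beta=(\ln b_1,\dots,\ln b_n)$.

\paragraph{Cells.} The only cell of level $0$ is the \emph{root} $Q_0=\mathbb R^n$. The cells of level $s=1,\dots,S$ are the open \emph{cubes} of $n+1$ shifted grids,
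\[
2^{-s}\Big(z+\tfrac{k}{n+1}(1,\dots,1)+(0,1)^n\Big),\qquad z\in\mathbb Z^n,\quad k=0,\dots,n.
\]
A point lies in at most $1+(n+1)S\le2nS$ cells. For a cell $Q$ of level $s$, put
\[
\sigma_Q=2^{-s},\qquad \epsilon_Q=\frac{2^{-s}-2^{-S}}{16(n+1)}.
\]
The \emph{depth} $\dep_Q(\beta)$ of $\beta$ in a cube $Q$ is the $\ell_\infty$ distance from $\beta$ to the complement of $Q$. It is $1$-Lipschitz and vanishes outside $Q$.

\paragraph{Forecasts.} Each cell $Q$ keeps a record of context--click pairs for each agent $i$. Let $\Theta\subset[-1,1]^d$ be the grid of spacing $2/(dT)$, which has $(dT+1)^d$ points. The hypothesis $\theta\in\Theta$ gives a click in context $x$ the probability
\[
q_\theta(x)=\frac{T\,[\theta^\top x]+1}{T+2},
\]
where $[\cdot]$ denotes clipping to $[0,1]$. The \emph{forecast} $p^Q_{i,t}\in(0,1)$ is the posterior mean of $q_\theta(x_t)$ given the record, under the uniform prior on $\Theta$. We drop the subscript $t$ when the round is fixed.

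\paragraph{Scores.} Put $u_i^Q=\ln p_i^Q+\epsilon_Q$. Our estimate of $\ln\mu_i$ is
\begin{equation}\label{eq:f}
f_i(\beta)=\sup_{y\le u_i^{Q_0}}\Big(y-\frac12\max_{\text{cubes }Q:\ u_i^Q<y}\dep_Q(\beta)\Big),
\end{equation}
where an empty maximum is $0$. In words, a cube objects to every value above $u_i^Q$, with a strength equal to the depth of $\beta$ in it. Only cells containing $\beta$ are needed to evaluate \eqref{eq:f}. The \emph{score} and the \emph{gap} of agent $i$ are
\[
F_i(\beta)=\beta_i+f_i(\beta),\qquad g_i(\beta)=\max_kF_k(\beta)-F_i(\beta).
\]
The \emph{leader} is the lowest-numbered agent with the highest score. For a cube $Q$, let $g_i^Q$ be the gap computed at the midpoint of $Q$, with the maximum in \eqref{eq:f} restricted, for all agents, to the cubes that contain $Q$.

\begin{algorithm}[!ht]
\caption{\emph{LipCB-S}: Lipschitz allocation rule for single-slot SSA}
\begin{algorithmic}[1]
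\STATE Start with empty records in all cells containing $\beta$
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$ and compute the forecasts, scores and gaps
\STATE Draw a uniform agent $J$ and an independent $Z\in[0,\infty]$ with $\mathbb P(Z>z)=\dfrac{\eta}{\eta+1-e^{-z}}$ for $0\le z<\infty$
\STATE Show $J$ if $Z>g_J(\beta)$, and show the leader otherwise
\STATE Add $(x_t,r_{J,t})$ to the record of $J$ in every cube $Q\ni\beta$ with $Z>g_J^Q+2\sigma_Q$, and in the root if $Z=\infty$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\pi^Q_{i,t}$ be the probability, given the past and $x_t$, that $Q$ records a pair for $i$ in round $t$. The first lemma shows that the recording step is feasible and happens often enough.

\begin{lemma}\label{lem:local}
If a cell $Q\ni\beta$ records a pair for agent $i$, then $i$ is shown in that round. Furthermore,
\begin{equation}\label{eq:pi}
\pi_i^Q\ge\frac1n\cdot\frac{\eta}{\eta+(1-e^{-g_i(\beta)})+4\sigma_Q}.
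\end{equation}
\end{lemma}
\begin{proof}
Both claims hold for the root, since $\mathbb P(Z=\infty)=\eta/(\eta+1)$. Let $Q$ be a cube. Its midpoint is within $\sigma_Q/2$ of $\beta$, so the depths of these two points in any cube differ by at most $\sigma_Q/2$. A cube that does not contain $Q$ misses a point of $Q$, so $\beta$ has depth at most $\sigma_Q$ in it. Hence, for every $y$, the maximum in \eqref{eq:f} is within $\sigma_Q$ of the restricted maximum at the midpoint. The two versions of each score therefore differ by at most $\sigma_Q/2+\sigma_Q/2$, and $|g_i(\beta)-g_i^Q|\le2\sigma_Q$.

The threshold $g_i^Q+2\sigma_Q$ thus lies between $g_i(\beta)$ and $g_i(\beta)+4\sigma_Q$. The lower bound gives the first claim. The upper bound gives \eqref{eq:pi}, because $1-e^{-z}$ is $1$-Lipschitz for $z\ge0$.
\end{proof}

\subsection{Regret Analysis of \emph{LipCB-S}}
Fix the bids. We first show that every estimate lies between two forecasts, with room to spare.

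\begin{lemma}\label{lem:sandwich}
In every round and for every $i$, there are cells $Q^-,Q^+\ni\beta$ such that
\[
\ln p_i^{Q^-}+\epsilon_{Q^-}\le f_i(\beta)\le\ln p_i^{Q^+}-\epsilon_{Q^+}.
\]
\end{lemma}
\begin{proof}
For the lower bound, take $y=\min_{Q\ni\beta}u_i^Q$ in \eqref{eq:f}. The maximum is then $0$.

For the upper bound, consider a level $s\ge1$. Each coordinate of $\beta$ is closer than $2^{-s}/(2(n+1))$ to the cut points of at most one of the $n+1$ grids. There are only $n$ coordinates, so $\beta$ has depth at least $2^{-s}/(2(n+1))$ in some cube $Q_s$ of level $s$. Given $y\le u_i^{Q_0}$, let $s\in\{0,\dots,S\}$ be the largest index with $y\le u_i^{Q_s}$. If $s<S$, then $Q_{s+1}$ takes part in the maximum, so the amount subtracted from $y$ is at least $2^{-s}/(8(n+1))\ge2\epsilon_{Q_s}$. If $s=S$, it is at least $0=2\epsilon_{Q_s}$. Hence $f_i(\beta)\le\max_s\,(u_i^{Q_s}-2\epsilon_{Q_s})$, as required.
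\end{proof}

Write $h^Q_{i,t}=\big(\sqrt{p^Q_{i,t}}-\sqrt{\mu_{i,t}}\big)^2$. The next lemma is the standard Hellinger bound for Bayesian prediction (see, e.g., \cite{Zhang} for the method).

\begin{lemma}\label{lem:bayes}
For each agent $i$ and cell $Q\ni\beta$, with probability at least $1-\xi$ we have $\sum_t\pi^Q_{i,t}h^Q_{i,t}\le D$.
\end{lemma}
\begin{proof}
Omit $i$ and $Q$. Let $L_t$ be the product, over the pairs recorded up to round $t$, of the forecast probability of the observed outcome divided by its true probability. By Bayes' rule, the product of the numerators is the average over $\Theta$ of the likelihood of the record. The grid point $\theta$ nearest to $\theta_i$ has $|\theta^\top x_t-\mu_t|\le1/T$, so it gives each outcome at least $T/(T+2)$ times its true probability. Thus $L_T\ge e^{-2}/|\Theta|$.

Given the past and $x_t$, the mean of $\sqrt{L_t/L_{t-1}}$ is
\[
1-\pi_t+\pi_t\Big(\sqrt{p_t\mu_t}+\sqrt{(1-p_t)(1-\mu_t)}\Big)\le1-\tfrac12\pi_th_t\le e^{-\pi_th_t/2}.
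\]
So $\sqrt{L_T}\exp(\frac12\sum_t\pi_th_t)$ has mean at most $1$. By Markov's inequality, it is at most $1/\xi$ with probability at least $1-\xi$. Taking logarithms gives the claim.
\end{proof}

Let $w_i=b_ie^{f_i(\beta)}$ be the estimated value of showing $i$. By Lemma \ref{lem:sandwich}, $0<w_i<1$. Put
\[
W=\max_kw_k,\qquad G_i=W-w_i=W(1-e^{-g_i(\beta)}),\qquad H=\sum_i\sum_{Q\ni\beta}\pi_i^Qh_i^Q.
\]
We now charge each error that is large enough to matter to a cell that is likely to learn from it.

\begin{lemma}\label{lem:charge}
In every round and for every $i$, we have $|b_i\mu_i-w_i|\le G_i+X$, where $X=\eta+800n^2H/\eta$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_i$, $m=e^{f_i(\beta)}$ and $\Delta=b_i|\mu-m|$. We may assume $\Delta>\max(G_i,\eta)$. Apply Lemma \ref{lem:sandwich}, taking $Q=Q^+$ if $m>\mu$ and $Q=Q^-$ otherwise, and let $p=p_i^Q$. Then $m$ lies between $\mu$ and $p$, and $|\ln p-\ln m|\ge\epsilon_Q$. Consider the relative error
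\[
\rho=\frac{|p-\mu|}{\max(p,\mu)}=1-\frac{\min(p,\mu)}{\max(p,\mu)},
\]
which can only decrease if $p$ or $\mu$ is replaced by $m$. It satisfies
\begin{align*}
\rho&\ge|p-\mu|\ge\Delta>\eta\ge2^{-S},\\
\rho&\ge1-e^{-\epsilon_Q}\ge\epsilon_Q/2,\\
\rho&\ge\frac{|\mu-m|}{m+|\mu-m|}=\frac{\Delta}{w_i+\Delta}\ge\frac{G_i}{w_i+G_i}=1-e^{-g_i(\beta)}.
\end{align*}
Since $\sigma_Q=2^{-S}+16(n+1)\epsilon_Q$, the second denominator in \eqref{eq:pi} is at most $(128n+134)\rho\le200n\rho$. Also $h_i^Q=(p-\mu)^2/(\sqrt p+\sqrt\mu)^2\ge\rho\Delta/4$. Therefore
\[
H\ge\pi_i^Qh_i^Q\ge\frac{\eta}{200n^2\rho}\cdot\frac{\rho\Delta}{4}=\frac{\eta\Delta}{800n^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:regret}
For every bid vector, with probability at least $1-\kappa$, LipCB-S has regret
\[
\mathbb R_T\le\min\big(T,\ 300n^2\sqrt{SDT}\big)=O\Big(n^2\sqrt{T\ln T\,\big(d\ln T+\ln(1/\kappa)\big)}\Big).
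\]
In particular, $\mathbb R_T=O(n^2\sqrt\Lambda\sqrt{dT\ln T})$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:charge} gives $W-2G_i-X\le b_i\mu_i\le W+X$ for all $i$. So the regret of round $t$ is at most $2G_{I_t,t}+2X_t$.

The leader has $G_i=0$. Given the past and $x_t$, the mean of $G_{I_t,t}$ is therefore $\frac1n\sum_jG_j\,\mathbb P(Z>g_j(\beta))\le\eta$. Since $e^z\le1+2z$ on $[0,1]$, the variable $\exp\sum_t(G_{I_t,t}-2\eta)$ has mean at most $1$. So with probability at least $1-\xi$,
\[
\sum_tG_{I_t,t}\le2\eta T+\ln(1/\xi)\le2\eta T+D/2.
\]
Apply Lemma \ref{lem:bayes} to each of the at most $2n^2S$ pairs $(i,Q)$ to get $\sum_tH_t\le2n^2SD$. The total failure probability is at most $(2n^2S+1)\xi\le\kappa$. Including the cost of raising small bids, we obtain
\[
\mathbb R_T\le6\eta T+\frac{3200n^4SD}{\eta}+D+1=280n^2\sqrt{SDT}+D+1.
\]
This proves the bound when $D\le T$. When $D>T$, the trivial bound $\mathbb R_T\le T$ suffices. Finally, $D=O(d\ln T+\ln(1/\kappa))$ if $n,d\le T$, and otherwise $T$ itself is within the stated order.
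\end{proof}

\subsection{Monotonicity of \emph{LipCB-S}}
\begin{theorem}\label{thm:mono}
Fix a realization and the draws $(J,Z)$ of all rounds. If LipCB-S shows agent $i$ in round $t$, it still does so after $b_i$ is raised. In particular, LipCB-S is ex-post monotone.
\end{theorem}
\begin{proof}
Imagine an observer who knows the whole click table and keeps records for \emph{all} cells, using the tests $Z>g_J^Q+2\sigma_Q$ and $Z=\infty$. These tests do not involve the bids, so neither do the observer's records.

We claim that, for any $\beta$, the algorithm holds the same records as the observer in every cell $Q\ni\beta$. This follows by induction on the round. The test for $Q$ reads only the records of cells that contain $Q$, and all of these contain $\beta$. When the test succeeds, the algorithm sees the required click, by Lemma \ref{lem:local}.

So in round $t$, the estimates are given by \eqref{eq:f} with numbers $u_k^Q$ that do not depend on $\beta$. Depths are $1$-Lipschitz, so every $f_k$ is $\frac12$-Lipschitz. If $\beta_i$ rises by $c$, then $F_i$ rises by at least $c/2$ and every other score rises by at most $c/2$. Hence no difference $F_i-F_k$ decreases.

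If $i$ was shown because $J=i$ and $Z>g_i(\beta)$, this remains true, as $g_i$ does not increase. Otherwise $i$ was the leader and $Z\le F_i-F_J$, and both of these facts persist.
\end{proof}

\subsection*{\emph{M-LipCB-S}}
The mechanism \emph{M-LipCB-S} applies Theorem \ref{thm:bks}, with $\delta=\kappa/(2n)$, to \emph{LipCB-S} run with confidence parameter $\kappa/2$.

\subsection{\emph{M-LipCB-S}: Game Theoretic Analysis}
\begin{theorem}\label{thm:main}
M-LipCB-S is EPIC and EPIR. With probability at least $1-\kappa$, its regret is
\[
O\Big(n^2\sqrt{T\ln T\,\big(d\ln T+\ln(1/\kappa)\big)}\Big).
\]
\end{theorem}
\begin{proof}
Theorems \ref{thm:bks} and \ref{thm:mono} give EPIC and EPIR. With probability at least $1-n\delta=1-\kappa/2$, no bid is replaced. Conditionally on this event, Theorem \ref{thm:regret} applies to the submitted bids and fails with probability at most $\kappa/2$.
\end{proof}

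\section{Comparison with \emph{SupLinUCB-S}}
This section explains why we changed the allocation rule. It is not used in the proofs above.

\subsection{The Earlier Rule}
\emph{SupLinUCB-S} \cite{AJG} uses $\alpha=\sqrt{\Lambda/2}$ and designates agent $j=1+(t\bmod n)$ in round $t$. It passes through stages $s=1,2,\dots$, starting with all agents as candidates. Each stage has its own sample for each agent. With sums taken over that sample, let $V_i=I+\sum xx^\top$. Agent $i$ has width $\omega_i=\alpha(x_t^\top V_i^{-1}x_t)^{1/2}$ and index $b_i(x_t^\top V_i^{-1}\sum rx+\omega_i)$. The first applicable step is taken:
\begin{itemize}
\item[(a)] If $j$ is a candidate and $\omega_j>2^{-s}$, show $j$ and add the round to its stage-$s$ sample.
\item[(b)] If all candidates have width at most $T^{-1/2}$, show the one with the highest index.
\item[(c)] If all candidates have width at most $2^{-s}$, drop those whose index is more than $2^{1-s}$ below the highest, and go to the next stage.
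\item[(d)] Otherwise, show the candidate with the highest index.
\end{itemize}

\subsection{Two Counterexamples}
\begin{proposition}\label{prop:counter}
Fix $\kappa$, let $n=2$ and let $T$ be large. Then SupLinUCB-S has regret $T-O(\ln T)$ on some fixed context sequence, and it is not ex-post monotone.
\end{proposition}
\begin{proof}
\emph{Regret.} Take $d=2$, unit bids, $\theta_i=e_i$, and $x_t=e_j$ for the designated agent $j$. Agent $i$ stores only the context $e_i$. So the agent who is not designated has CTR $0$, while its width and index equal $\alpha>3/2$. At stage 1, step (a) applies at most $4\alpha^2$ times per agent. In every other round the index of $j$ is at most $3/2$, and step (d) shows the other agent. Hence $\mathbb R_T\ge T-8\alpha^2$.

\emph{Monotonicity.} Take $d=1$ and $b_2=1/2$, and compare $b_1=1/2$ with $b_1=1$. Let $N=\lceil4\alpha^2\rceil-1$. Set $x_t=1$ for $t\le2N+1$, then $x_{2N+2}=0$ and $x_{2N+3}=1/(3\alpha)$. Let $r_{1,t}=1$ for $t\le2N$ and for $t=2N+3$, and let all other entries of the click table be $0$.

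The first $2N$ rounds use step (a) at stage 1. They give agent 1 exactly $N$ clicks and leave both widths at $\omega=\alpha/\sqrt{N+1}\in(0.4,0.5]$. In round $2N+1$, agent 2 is designated. Its stage-1 index trails by $b_1(\frac N{N+1}+\omega)-\frac\omega2$, which exceeds $1$ only for the high bid. So agent 2 stores this round at stage 2 only under the low bid. Nothing is stored in round $2N+2$.

In round $2N+3$, agent 2 is designated again and both agents reach stage 2, where $\omega_1=1/3$. Under the high bid, $\omega_2=1/3>1/4$, so step (a) shows agent 2. Under the low bid, $\omega_2=1/(3\sqrt2)<1/4$, so step (d) shows agent 1. Raising its bid thus takes agent 1 from $N+1$ clicks down to $N$.
\end{proof}

The first example uses periodic contexts, which the regret theorem of \cite{AJG} does not exclude. We make no claim about the regret of \emph{SupLinUCB-S} for i.i.d.\ contexts.

\section{Conclusion}
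We gave an elementary proof that a ConMAB mechanism for single-slot SSA can be EPIC and EPIR with regret of smaller order than the bound \eqref{eq:old} of \cite{AJG}. The argument rests on one property: the estimates move at most half as fast as the bids, on a logarithmic scale.

Like the earlier mechanism, ours needs to know $T$ and pays occasional rebates. Its allocation rule is randomized, but it is monotone for every seed. The grid forecaster was chosen for its short analysis and takes time exponential in $d$. Any forecaster that reads only its own record and the current context, predicts in $(0,1)$, and satisfies Lemma \ref{lem:bayes} can replace it. We leave open whether the remaining factor $\sqrt\Lambda$ can be removed and whether the factor $n^2$ can be reduced.

\end{document}
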